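\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, natbib, enumitem}
\usepackage[margin=1in]{geometry}
\newcommand*{\E}{\mathrm{E}}
\newcommand*{\Prob}{\mathrm{P}}
\newcommand*{\Var}{\mathrm{Var}}
\newcommand*{\RMSE}{\mathrm{RMSE}}
\newcommand*{\by}{\boldsymbol{y}}
\newcommand*{\bx}{\boldsymbol{x}}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf Known designs, unknown weights: Worst-case limits for finite population inference under adaptive sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inference under active sampling is justified by giving every unit a chance of selection at every step. Non-adaptive designs need only control of the overall inclusion probabilities. We determine what this weaker condition delivers under adaptivity. The mean of $N$ outcomes in $[-1,1]$ is estimated from $n$ independent runs of a known adaptive design with a fixed number $s\ge3$ of draws. For every population, the inclusion probabilities of a run are within a factor $1\pm\delta$ of known values of at least $1/(2N)$, where $0<\delta<1$ is fixed. In the worst case over such designs, the minimax root mean squared error tends to $1/T_r(1/\delta)$ when $N^{1-1/r}\ll n\ll N^{1-1/(r+1)}$, where $T_r$ is the Chebyshev polynomial of degree $r$. This is the same limit as under an unknown, informative selection mechanism. If every draw also gives each unit probability at least $\varepsilon/N$, with $\varepsilon n\to\infty$ and $n\le N^\beta$ for some $\beta<1$, the worst-case error is asymptotic to $(\varepsilon sn)^{-1/2}$ and is attained by the active sampling estimator. For large $N$, we also construct a four-draw design with nearly equal inclusion probabilities under which no unbiased estimator exists until $n$ is of order $N$, even for binary outcomes.
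\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that each of $N$ units, such as the scenarios of a deterministic computer experiment, has a fixed outcome $y_i\in[-1,1]$ that is costly to observe. We wish to estimate
\begin{equation}
\label{eq:theta}
\theta=\frac1N\sum_{i=1}^N y_i
\end{equation}
from a random subsample in which later selections may depend on earlier outcomes.

For a non-adaptive design, an unbiased estimator exists as soon as every unit has a positive probability of ending up in the sample \citep{HH, HT}. Minimax unbiased strategies for bounded outcomes were recently studied by \citet{AL}. The active sampling framework of \citet{Imberg} lets an arbitrary prediction model steer the selection, but under a stronger condition. For unbiasedness, every unit must have a positive probability in every iteration, whatever has been observed so far. For the asymptotic theory, these probabilities must stay away from zero. The authors point out that an overfitted model can break this requirement and inflate the variance. This raises the question of whether the stronger condition is a feature of their estimator, which a better estimator could remove, or a feature of adaptive sampling itself.

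The literature gives some reason to expect the former. An adaptive design is ignorable for likelihood inference \citep{Basu, Rubin}, and it is known to the analyst. Known selection probabilities are what make root-$n$ estimation possible without a model for the outcomes \citep{RR}. In adaptive cluster sampling the inclusion probabilities cannot always be computed from the data, yet unbiased estimators are available \citep{Thompson}. For adaptive experiments, \citet{Zhan} and \citet{LeeMa} give minimax bounds in terms of the stepwise probabilities. However, \citet{LiOwen} attain a smaller variance governed by their average, provided that the probabilities converge, and \citet{LiSL} identify the average probability as an efficiency benchmark for general sequential designs.

The picture is different when the selection mechanism is unknown. Heterogeneous capture probabilities can make a population size unidentifiable \citep{Link}, and estimating the support size of a distribution needs an almost linear number of draws \citep{RRSS, WuYang}. Closest to our work, \citet{Eden} estimate a total from independent draws whose probabilities are known only up to a factor $1\pm\delta$. They reduce the bias to order $\delta^r$ with about $N^{1-1/r}$ draws, and show that samples of such sizes are needed. These lower bounds depend on the analyst not knowing how the sample was selected. We are not aware of corresponding results for a design that is completely known.

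\paragraph{Contributions}
We show that a known adaptive design can be as hard to correct for as an unknown selection mechanism. The setting is $n$ independent runs of a design with a fixed number of draws, whose inclusion probabilities are bounded below and known up to a factor $1\pm\delta$. With two draws per run, unbiased root-$n$ estimation is always possible. With three or more, uniform consistency for all such designs requires $n\ge N^{1-o(1)}$, and we find the exact limit of the worst-case minimax error between the thresholds $n=N^{1-1/r}$. When the stepwise probabilities are at least $\varepsilon/N$, with $\varepsilon n\to\infty$ and $n\le N^\beta$, $\beta<1$, the worst-case variance bound of the estimator of \citet{Imberg} cannot be improved, even in its constant. With four draws, unbiased estimation can require of the order of $N$ runs.

The new results are the lower bounds. The matching estimator is that of \citet{Eden}, with a Chebyshev polynomial used as in \citet{WuYang}. Our three-draw design combines moment matching \citep{RRSS, WuYang} with ideas from secret sharing \citep{Shamir}, two-prover zero-knowledge proofs \citep{BGKW}, and row-against-column testing of polynomials \citep{PS}. Our four-draw design uses the construction of \citet{Grigoriev} and \citet{Schoenebeck} from proof complexity.

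\paragraph{Outline}
Section \ref{sec:example} shows the difficulty in a small example. Section \ref{sec:framework} defines the problem and treats the cases in which inclusion probabilities suffice. The main results are in Section \ref{sec:limits}, and their scope is discussed in Section \ref{sec:discussion}. All proofs are in Appendix \ref{app:proofs}.

\section{Motivating example}
\label{sec:example}

Consider $G$ groups of four traffic scenarios, each with outcome $+1$ (crash) or $-1$ (no crash). In one run of the design we pick a group at random and simulate two of its first three scenarios, also picked at random. If the two outcomes agree, we simulate the fourth scenario.

Among three binary outcomes, at least two agree. A given fourth scenario is therefore simulated with probability $1/(3G)$ or $1/G$, whatever the population. Each of the other scenarios is simulated with probability $2/(3G)$. No scenario is neglected, and the selection rule is known exactly.

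Now let the first three outcomes in each group be independent fair signs. Let the fourth be $-1$ if all three agree and $+1$ otherwise. For large $G$, the mean $\theta$ is close to $1/8$. Given that the two simulated outcomes agree, the third agrees with them with probability $1/2$. Hence the fourth outcome looks like a fair sign whenever it is observed. If we reverse the fourth outcome in every group, it still looks like a fair sign, but $\theta$ is close to $-1/8$. The two cases generate data with the same distribution until some group is visited twice, which takes about $\sqrt G$ runs.

The weight that we need for the fourth scenario depends on an outcome that was not observed. In this example, repeat visits eventually reveal it, and the weights vary by a factor of three. We will construct designs in which any fixed number of repeat visits is insufficient and the weights vary as little as we please.

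\section{Adaptive finite population sampling}
\label{sec:framework}

The designs and the error criterion are defined in Sections \ref{sec:designs} and \ref{sec:risk}. Section \ref{sec:easy} gives a positive result for comparison with the lower bounds.

\subsection{Sampling designs}
\label{sec:designs}

The population $\by=(y_1,\dots,y_N)$ is an arbitrary element of $[-1,1]^N$. A \emph{run} of a design consists of $s$ draws $I_1,\dots,I_s$, with replacement. Draw $k$ selects unit $i$ with a \emph{selection probability} $\pi_{ki}$. This is a measurable function of the earlier draws in the run, their outcomes, and possibly a random seed whose distribution does not depend on $\by$. The sample from the run is $\mathcal S=\{I_1,\dots,I_s\}$, and the \emph{inclusion probability} of unit $i$ is
\[
\mu_i(\by)=\Prob_{\by}(i\in\mathcal S).
\]
We observe $n$ independent runs on the same population. Together they form an adaptive multinomial design with $sn$ iterations and batch size one. An estimator is any measurable function of the seeds, the selected units and their outcomes. It may depend on the design in any way.

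For $0\le\varepsilon\le1$ and $0<\delta<1$, we consider two conditions.
\begin{enumerate}[label=(C\arabic*)]
\item The selection probabilities always satisfy $\pi_{ki}\ge\varepsilon/N$.
\item There are numbers $\bar\mu_i\ge1/(2N)$ such that $|\mu_i(\by)-\bar\mu_i|\le\delta\bar\mu_i$ for all $i$ and all $\by\in[-1,1]^N$.
\end{enumerate}
We call $\varepsilon$ the \emph{floor} and $\bar\mu_i$ the \emph{nominal} inclusion probabilities. Condition (C1) quantifies the requirement of \citet{Imberg} and is void when $\varepsilon=0$. Condition (C2) is a strong form of the classical requirement. The inclusion probabilities are bounded below and are approximately known before any data are collected.

\subsection{Minimax error}
\label{sec:risk}

Write $\RMSE_{\by}(\hat\theta)=\{\E_{\by}(\hat\theta-\theta)^2\}^{1/2}$. We study
\begin{equation}
\label{eq:risk}
\mathcal R=\mathcal R_s(n,N,\delta,\varepsilon)=\sup_{\text{designs}}\ \inf_{\hat\theta}\ \sup_{\by\in[-1,1]^N}\RMSE_{\by}(\hat\theta),
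\end{equation}
where the outer supremum is over $s$-draw designs satisfying (C1) and (C2). The estimator is chosen after the design. Thus $\mathcal R$ is the best guarantee that the two conditions provide to an analyst who knows the design and has unlimited computing power. In limit statements, $s$ and $\delta$ are fixed, $N\to\infty$, and $n$ and $\varepsilon$ may depend on $N$.

\subsection{When inclusion probabilities suffice}
\label{sec:easy}

If the inclusion probabilities do not depend on $\by$, the Horvitz--Thompson estimator applies. Its guarantee extends to all adaptive designs with two draws per run.

\begin{proposition}[Root-$n$ estimation without a floor]
\label{prop:easy}
Let a design satisfy (C2). If its inclusion probabilities do not depend on $\by$, or if $s=2$, then there is an unbiased estimator of $\theta$ with variance at most $2s/\{(1-\delta)n\}$ for every $\by\in[-1,1]^N$.
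\end{proposition}

With two draws, $\mu_i(\by)$ is a sum of terms that each depend on a single outcome. Its infimum over $\by$ can be taken term by term, and each term can be weighted down to its infimum using the observed data. With three draws the terms involve overlapping pairs of outcomes, and they cannot be minimized separately.

\section{Limits of inference}
\label{sec:limits}

We consider unbiased estimation in Section \ref{sec:unbiased}. The minimax error is determined for a negligible floor in Section \ref{sec:nofloor} and for a larger floor in Section \ref{sec:floor}. Section \ref{sec:howmany} gives the consequences for sample size.

\subsection{Unbiased estimation}
\label{sec:unbiased}

Positive inclusion probabilities do imply that an unbiased estimator exists once there are enough runs. The number needed can be comparable to the size of a census.

\begin{proposition}[Runs needed for unbiasedness]
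\label{prop:unbiased}
\hspace{1cm}
\begin{enumerate}[label=\roman*)]
\item If $\mu_i(\by)>0$ for all $i$ and $\by$, and $n\ge N$, then $\theta$ has an unbiased estimator.
\item For every $\delta\in(0,1)$ there is $c_\delta>0$ such that the following holds for all large $N$. There is a four-draw design satisfying (C2) with $\bar\mu_i=1/(N-5)$ for all $i$, under which no estimator based on $n\le c_\delta N$ runs is unbiased for all $\by\in\{-1,1\}^N$.
\end{enumerate}
\end{proposition}

The design in part ii) selects a particular unit only when three other outcomes violate a parity equation, drawn from a fixed list. Every population violates about half of the equations. An unbiased estimator would provide an algebraic proof, of degree at most $3n$, that the equations cannot all hold. For a random list there is no such proof of low degree. The details are in Appendix \ref{app:parity}.

\subsection{Estimation with a negligible floor}
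\label{sec:nofloor}

We next allow biased estimators. Let $T_r$ be the Chebyshev polynomial of the first kind of degree $r\ge1$, and define
\[
b_r(\delta)=\frac1{T_r(1/\delta)},\qquad
P_r(x)=1-b_r(\delta)\,T_r\!\left(\frac{1-x}{\delta}\right)=\sum_{j=1}^r a_jx^j.
\]
The polynomial $P_r$ has no constant term, and $|P_r(x)-1|\le b_r(\delta)$ when $|x-1|\le\delta$. Let $X_i$ be the number of runs that include unit $i$, and write $(x)_j=x(x-1)\cdots(x-j+1)$. For $n\ge r$, put
\begin{equation}
\label{eq:cheb}
\hat\theta_r=\frac1N\sum_{i:X_i>0}y_i\sum_{j=1}^r a_j\frac{(X_i)_j}{(n)_j\,\bar\mu_i^{\,j}}.
\end{equation}
For $r=1$ this is the Horvitz--Thompson estimator with nominal weights. For larger $r$, repeated selections are used to correct the weights.

\begin{proposition}[Minimax error, $\varepsilon n\to0$]
\label{prop:staircase}
Fix $r\ge1$ and $\delta\in(0,1)$. There is a constant $C_{r,\delta}$ such that, for every $s$-draw design satisfying (C2), every $\by\in[-1,1]^N$ and every $n\ge r$,
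\begin{equation}
\label{eq:upper}
\RMSE_{\by}(\hat\theta_r)\le b_r(\delta)+C_{r,\delta}\sqrt{s\left(\frac1n+\frac{N^{r-1}}{n^r}\right)}.
\end{equation}
If $s\ge3$ is fixed, $\varepsilon n\to0$, $n/N^{1-1/r}\to\infty$ and $n/N^{1-1/(r+1)}\to0$, then
\[
\mathcal R_s(n,N,\delta,\varepsilon)\to b_r(\delta).
\]
\end{proposition}

The error thus falls in steps. For $\delta=1/2$, as in Section \ref{sec:example}, its limit is $1/2$ for $1\ll n\ll N^{1/2}$. It is $1/7$ for $N^{1/2}\ll n\ll N^{2/3}$, and $1/26$ for $N^{2/3}\ll n\ll N^{3/4}$.

The estimator \eqref{eq:cheb} uses nothing about the design except $\delta$ and the nominal probabilities. The proof of \eqref{eq:upper} remains valid if the samples of size at most $s$ are generated by an unknown mechanism that satisfies (C2) but can consult all of $\by$. Proposition \ref{prop:staircase} therefore shows that, in this regime, knowing the design and knowing that it is ignorable do not reduce the limiting worst-case error.

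The lower bound is proved in Appendix \ref{app:poly}. The design reads two outcomes, interprets them as polynomials over a finite field, and selects a third unit if the polynomials disagree at a specified point. An algebraic constraint forces frequent disagreement in every population, which gives (C2). However, any $r$ runs in the same group can be made to reveal no more about the rate of disagreement than $r$ tosses of a coin with that success probability.

\subsection{Optimality of the active sampling estimator}
\label{sec:floor}

When $\varepsilon>0$, the pooled estimator of \citet{Imberg} is available. If all $sn$ draws are numbered consecutively, it is
\begin{equation}
\label{eq:as}
\hat\theta_{\mathrm{AS}}=\frac1{sn}\sum_{k=1}^{sn}\frac{y_{I_k}}{N\pi_{kI_k}}.
\end{equation}
Its variance bound $1/(\varepsilon sn)$ is what one would get by keeping a fraction $\varepsilon$ of the draws, made uniformly, and discarding the rest. Under (C2) this looks wasteful, since the bound $2s/n$ is available when the inclusion probabilities equal their nominal values. Nevertheless, it cannot be improved for any fixed $\delta>0$.

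\begin{proposition}[Minimax error, $\varepsilon n\to\infty$]
\label{prop:floor}
Under (C1) with $\varepsilon>0$, the estimator $\hat\theta_{\mathrm{AS}}$ is unbiased and has variance at most $1/(\varepsilon sn)$ for every $\by\in[-1,1]^N$. If $s\ge3$ and $\delta\in(0,1)$ are fixed, $\varepsilon n\to\infty$, and $(n/N)^r=o(\varepsilon)$ for some fixed integer $r\ge1$, then
\[
\sqrt{\varepsilon sn}\;\mathcal R_s(n,N,\delta,\varepsilon)\to1.
\]
\end{proposition}

Given $\varepsilon n\to\infty$, the last assumption holds if $n\le N^\beta$ for some $\beta<1$. It also holds if $\varepsilon$ is fixed and $n=o(N)$.

\subsection{How many runs are needed?}
\label{sec:howmany}

The preceding bounds determine when consistency can be guaranteed.

\begin{corollary}[Conditions for consistency]
\label{cor:consistency}
Fix $s\ge3$ and $\delta\in(0,1)$.
\begin{enumerate}[label=\roman*)]
\item If $\varepsilon=0$, then $\mathcal R\to0$ if and only if $\liminf\log n/\log N\ge1$.
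\item If $n\le N^\beta$ for some fixed $\beta<1$, then $\mathcal R\to0$ if and only if $\varepsilon n\to\infty$.
\end{enumerate}
\end{corollary}

The designs behind the exact constants distinguish many outcome values and have unequal nominal probabilities. Neither feature is needed for the failure of consistency.

\begin{proposition}[Binary outcomes, equal nominal probabilities]
\label{prop:binary}
For every $\delta\in(0,1)$ and $\beta\in(0,1)$ there is $c>0$ such that the following holds for all large $N$. There is a four-draw design satisfying (C2), with all $\bar\mu_i$ equal, under which every estimator based on $n\le N^\beta$ runs has $\RMSE_{\by}(\hat\theta)\ge c$ for some $\by\in\{-1,1\}^N$.
\end{proposition}

\section{Discussion}
\label{sec:discussion}

A natural way to check an adaptive sampling algorithm is to run it repeatedly on test populations and confirm that each unit is selected about as often as intended. Our results show that a design can pass this check for every possible population, to any fixed relative accuracy, and still support no uniformly consistent estimator from $N^\beta$ runs. A general improvement on the active sampling estimator must therefore use further structure. Examples are convergence of the selection probabilities \citep{LiOwen} and assumptions about the outcomes.

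These are worst-case results. The designs are constructed for the purpose, and we do not claim that they arise from random forests or other standard prediction models. The constants in the lower bounds are large, so the limits may be approached only for very large $N$. The steps $b_r(\delta)$ are also small when $\delta$ is small. A bias of that size may be acceptable in practice, although it eventually dominates a standard error of order $n^{-1/2}$.

Some questions remain open. We have not found the limit of $\mathcal R$ when $n$ is of exact order $N^{1-1/r}$ or when $\varepsilon n$ tends to a positive constant. Nor have we found the rate of convergence when $\varepsilon=0$ and $n$ is a fixed fraction of $N$. For binary outcomes we have proved inconsistency, but have not identified the limiting error.

\section{Conclusion}

For independent runs of an adaptive design with three or more draws, approximately known inclusion probabilities cannot in general replace a floor on the selection probabilities. Without a floor, the worst-case error follows the same steps as under unknown selection bias. With a floor satisfying $\varepsilon n\to\infty$, and $n\le N^\beta$ for some $\beta<1$, the active sampling estimator attains the worst-case minimax error asymptotically.

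\appendix

\section{Auxiliary results and proofs}
\label{app:proofs}

Appendix \ref{app:upper} proves the upper bounds, Appendix \ref{app:parity} treats binary outcomes, and Appendix \ref{app:poly} proves the sharp lower bounds. We use two standard results.
\begin{enumerate}[label=\roman*)]
\item \textbf{Variance of a U-statistic} \citep{Hoeffding}. Let $U$ be the average of a symmetric, square-integrable kernel over all $j$-subsets of $n$ independent, identically distributed variables. Then $\Var(U)=\sum_{l=1}^j\rho_l\zeta_l$. Here $\zeta_l$ is the variance of the conditional expectation of the kernel given $l$ of its arguments, and $\rho_l\le\binom jl(j/n)^l$ is the probability that two independent uniform $j$-subsets share exactly $l$ elements.
\item \textbf{Van Trees inequality} \citep{GL}. Consider distributions with a common finite support and probabilities that are smooth in $\vartheta\in[-h,h]$, with Fisher information at most $I$. Let $\vartheta$ have a smooth prior density that vanishes at $\pm h$ and has finite Fisher information $J$. Then every estimator of $\vartheta$ has Bayes mean squared error at least $1/(I+J)$.
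\end{enumerate}

\subsection{Upper bounds}
\label{app:upper}

\begin{proof}[Proof of Proposition \ref{prop:easy}]
Let $\ell_i=\inf_{\by}\mu_i(\by)$, so that $\ell_i\ge(1-\delta)/(2N)$. We construct from one run observable weights $W_i\in[0,1]$ that vanish for $i\notin\mathcal S$ and have $\E_{\by}W_i=\ell_i$ for all $\by$. If $\mu_i$ is constant, take the indicator of $i\in\mathcal S$.

If $s=2$ and $j\ne i$, then $\Prob_{\by}(I_1=j,I_2=i)$ is a function $\phi_{ji}(y_j)$ of $y_j$ alone. Since the coordinates of $\by$ vary freely,
\[
\ell_i=\Prob(I_1=i)+\sum_{j\ne i}\inf\phi_{ji}.
\]
Set $W_i=1$ if $I_1=i$, and $W_i=(\inf\phi_{ji})/\phi_{ji}(y_j)$ if $I_1=j\ne i$ and $I_2=i$. Otherwise set $W_i=0$. These weights have the required properties.

In both cases $N^{-1}\sum_iW_iy_i/\ell_i$ is unbiased and has at most $s$ nonzero terms. By the Cauchy--Schwarz inequality, its second moment is at most $sN^{-2}\sum_i1/\ell_i\le2s/(1-\delta)$. Averaging over the runs gives the result.
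\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:unbiased} i)]
The event that run $i$ includes unit $i$ for every $i\le N$ has probability $\prod_i\mu_i(\by)>0$. On this event all of $\by$ is observed. Report $\theta/\prod_i\mu_i(\by)$ if the event occurs, and zero otherwise.
\end{proof}

\begin{proof}[Proof of \eqref{eq:upper}]
The count $X_i$ is binomial with parameters $n$ and $\mu_i=\mu_i(\by)$, so $\E(X_i)_j=(n)_j\mu_i^j$. Hence $\E\hat\theta_r=N^{-1}\sum_iy_iP_r(\mu_i/\bar\mu_i)$, and by (C2) the absolute bias is at most $b_r(\delta)$.

Write $\hat\theta_r=\sum_ja_jU_j$, where $U_j$ is the U-statistic in the samples $\mathcal S_1,\dots,\mathcal S_n$ with kernel $N^{-1}\sum_iy_i\bar\mu_i^{-j}\mathbf 1\{i\in\mathcal S_1\cap\dots\cap\mathcal S_j\}$. Given its first $l\ge1$ arguments, the kernel has conditional expectation
\[
N^{-1}\sum_iy_i\,\bar\mu_i^{-j}\mu_i^{j-l}\,\mathbf 1\{i\in\mathcal S_1\cap\dots\cap\mathcal S_l\}.
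\]
At most $s$ terms are nonzero. Using $\mu_i\le2\bar\mu_i$ and $\bar\mu_i\ge1/(2N)$, we obtain
\[
\zeta_l\le sN^{-2}\sum_i\bar\mu_i^{-2j}\mu_i^{2j-l}\le s\,8^jN^{l-1}.
\]
Thus $\Var(U_j)$ is at most a constant depending on $r$ times $s\max_{1\le l\le r}N^{l-1}/n^l$. The maximum is attained at $l=1$ or $l=r$. The triangle inequality gives \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of the variance bound in Proposition \ref{prop:floor}]
Given the past and the seeds, each term of \eqref{eq:as} has mean $\theta$ and second moment $N^{-2}\sum_iy_i^2/\pi_{ki}\le1/\varepsilon$. The centered terms are martingale differences, so their variances add.
\end{proof}

\subsection{Designs based on parity equations}
\label{app:parity}

For $\bx\in\{-1,1\}^M$ and $A\subset\{1,\dots,M\}$, let $\chi_A(\bx)=\prod_{i\in A}x_i$. The following lemma is a form of the construction of \citet{Grigoriev} and \citet{Schoenebeck}. We include its proof for completeness.

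\begin{lemma}[Random parity equations]
\label{lem:parity}
For every $\delta\in(0,1)$ there is $\kappa>0$ such that, for all large $M$, there is a list of equations $\chi_{e_l}(\bx)=z_l$, $l=1,\dots,L$, with $|e_l|=3$ and $z_l=\pm1$, satisfying the following.
\begin{enumerate}[label=(\alph*)]
\item Every $\bx$ violates a fraction of the equations between $(1-\delta)/2$ and $(1+\delta)/2$.
\item Every index $i$ belongs to $d_i\le L/2$ of the triples $e_l$.
\item There is a function $\nu:\{-1,1\}^M\to\mathbb R$ with $\sum_{\bx}\nu(\bx)=1$ such that $\sum_{\bx:\bx_U=w}\nu(\bx)=0$ whenever $|U|\le\kappa M$ and $w\in\{-1,1\}^U$ violates an equation with $e_l\subset U$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:parity}]
Let $D=\lceil2/\delta^2\rceil$, $L=DM$ and $\gamma=(200D)^{-4}$. Choose the triples and signs independently and uniformly. By Hoeffding's inequality and a union bound, (a) fails with probability at most $2^{M+1}e^{-L\delta^2/2}\to0$. Property (b) fails with probability at most $M2^L(3/M)^{L/2}\to0$.

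Let $1\le k\le\gamma M$ and $v=\lfloor7k/4\rfloor$. The probability that some $k$ of the triples cover at most $v$ indices is at most
\[
\binom Lk\binom Mv\left(\frac vM\right)^{3k}
\le\left(\frac{eDM}k\right)^ke^{2k}\left(\frac{2k}M\right)^{5k/4}
\le\left\{50D\left(\frac kM\right)^{1/4}\right\}^k\le4^{-k}.
\]
These bounds sum to at most $1/3$. We may therefore fix a list that satisfies (a) and (b), in which any $k\le\gamma M$ triples cover at least $7k/4$ indices. At least $2(7k/4)-3k=k/2$ of these indices are covered exactly once. Writing $\partial F$ for the symmetric difference of the triples $e_l$, $l\in F$, we have
\begin{equation}
\label{eq:expansion}
|\partial F|\ge|F|/2\qquad\text{whenever }|F|\le\gamma M.
\end{equation}

Call a set $A$ \emph{derivable} if $A=\partial F$ for some $F$ with $|F|\le\gamma M/2$. This $F$ is unique, by \eqref{eq:expansion} applied to the symmetric difference of two candidates. Put $\hat\nu(A)=\prod_{l\in F}z_l$ if $A$ is derivable, and $\hat\nu(A)=0$ otherwise. Let $\nu=2^{-M}\sum_A\hat\nu(A)\chi_A$. Then $\sum_{\bx}\nu(\bx)\chi_A(\bx)=\hat\nu(A)$, and $A=\varnothing$ gives $\sum_{\bx}\nu(\bx)=1$.

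Let $\kappa=\gamma/4$, $|U|\le\kappa M$ and $A,e_l\subset U$. If $A=\partial F$ is derivable, put $F'=F\triangle\{l\}$. Then $\partial F'=A\triangle e_l\subset U$, and $|F'|\le\gamma M$ for large $M$. Hence \eqref{eq:expansion} gives $|F'|\le2|U|\le\gamma M/2$. By symmetry, $A$ is derivable if and only if $A\triangle e_l$ is, and in either case $\hat\nu(A\triangle e_l)=z_l\hat\nu(A)$. By linearity,
\[
\sum_{\bx}\nu(\bx)\,z_l\chi_{e_l}(\bx)\,g(\bx)=\sum_{\bx}\nu(\bx)g(\bx)
\]
for every function $g$ of $\bx_U$. If $g$ is the indicator of a value $w$ that violates equation $l$, the left side is also the negative of the right side. This proves (c).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:unbiased} ii)]
Apply Lemma \ref{lem:parity} with $M=N-1$, and let $\bar\mu=1/(N-5)$. For $i\le M$, let $x_i=1$ if $y_i\ge0$ and $x_i=-1$ otherwise. The seed of a run chooses one of the following actions.
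\begin{itemize}
\item With probability $2\bar\mu$, pick an equation uniformly and draw its three units. Then draw unit $N$ if the equation is violated, and repeat the last unit if it is not.
\item With probability $\bar\mu(1-2d_i/L)$, draw unit $i\le M$ four times.
\end{itemize}
Since $\sum_id_i=3L$, the probabilities sum to $\bar\mu(M-4)=1$. Every unit $i\le M$ has inclusion probability $\bar\mu$. By (a), that of unit $N$ is within a factor $1\pm\delta$ of $\bar\mu$.

Suppose that $3n\le\kappa M$ and that $\hat\theta$ is unbiased on $\{-1,1\}^N$. Let $\omega$ denote the seeds of all runs. Let $\Delta_\omega(\bx)$ be the value of $\hat\theta$ for the population $(\bx,1)$ minus its value for $(\bx,-1)$. This is a function of at most $3n$ coordinates of $\bx$, and it vanishes unless they violate one of the equations picked by $\omega$. By (c), $\sum_{\bx}\nu(\bx)\Delta_\omega(\bx)=0$ for every $\omega$. Unbiasedness gives $\E\Delta_\omega(\bx)=2/N$ for every $\bx$, so the same sum has expectation $2/N$. This is a contradiction, and we may take $c_\delta=\kappa/6$.
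\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:binary}]
Choose $r$ with $\beta<r/(r+1)$. Fix $N_0\ge6$ so large that the preceding design exists for $N_0$ and $N_0+1$ units and that $3r\le\kappa(N_0-1)$. For large $N$, divide the population into $G=\lfloor N/N_0\rfloor$ groups of sizes $N_g\in\{N_0,N_0+1\}$. A run picks group $g$ with probability $(N_g-5)/(N-5G)\le2/G$ and applies the preceding design within it. This satisfies (C2) with $\bar\mu_i=1/(N-5G)$.

For $\vartheta=\pm1$, generate the groups independently. In group $g$, with associated function $\nu_g$, draw $\bx$ with probability $|\nu_g(\bx)|/\|\nu_g\|_1$. Give the last unit the outcome $\vartheta\operatorname{sign}\nu_g(\bx)$, which has mean $\vartheta/\|\nu_g\|_1$. The expectations of $\theta$ under the two priors then differ by at least a positive constant $2c_0$, and its variance under each is $O(1/N)$.

Condition on the seeds, and consider a group that is picked at most $r$ times. The observed coordinates $\bx_U$ have the same distribution under both priors. If their value $w$ leads to the last unit being drawn, then by (c) its outcome is a fair sign given $\bx_U=w$. Thus the data have the same conditional distribution under both priors unless some group is picked more than $r$ times. That event has probability at most $G(2n/G)^{r+1}\to0$.

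The average squared distance from any number to the two expectations of $\theta$ is at least $c_0^2$. By the triangle inequality, every estimator has root mean squared error at least $c_0-o(1)$ under the equal mixture of the two priors. The result follows with $c=c_0/2$.
\end{proof}

\subsection{Designs based on polynomials}
\label{app:poly}

We first state two lemmas. Let $r,m,d$ be positive integers with $d<m$, and let $p>m$ be a prime. The \emph{rows} are the elements $u=1,\dots,m$ of the field $\mathbb F_p$, and the \emph{columns} are its nonzero elements $v$. A \emph{configuration} assigns
\begin{itemize}
\item to each row $u$, a polynomial $R_u$ over $\mathbb F_p$ of degree at most $r$ with $R_u(0)=0$;
\item to each column $v$, a monic polynomial $C_v$ over $\mathbb F_p$ of degree $d$.
\end{itemize}
The pair $(u,v)$ \emph{disagrees} if $R_u(v)\ne C_v(u)$. Let $q$ be the fraction of pairs that disagree, and put $q_0=(1-\delta)/(1+\delta)$.

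\begin{lemma}[Hiding a biased sign]
\label{lem:poly}
For every $r\ge1$ and $\delta,\eta\in(0,1)$, the numbers $m,d,p$ can be chosen so that the following hold.
\begin{enumerate}[label=(\alph*)]
\item Every configuration has $q\ge q_0$, and some configuration has $q=1$.
\item There is a joint distribution of a configuration and a sign $\sigma\in\{-1,1\}$, with $\E\sigma\ge(1-\eta)b_r(\delta)$, that has the following property. Fix at most $r$ rows and at most $r$ columns. Conditionally on any value of their polynomials in which some pair disagrees, $\sigma$ is a fair sign.
\end{enumerate}
\end{lemma}

\begin{lemma}[Finite-sample lower bounds]
\label{lem:lower}
Fix $s\ge3$, $r\ge1$ and $\delta,\eta\in(0,1)$. There is a constant $K$ such that, for all $N\ge K$, $n\ge1$ and $\varepsilon\in[0,1]$,
\begin{align}
\mathcal R&\ge(1-\eta)^2\,b_r(\delta)\left(1-\varepsilon sn-K\frac{n^{r+1}}{N^r}\right)_+^{1/2}-\frac K{\sqrt N},\label{eq:lowerA}\\
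\mathcal R&\ge(1-\eta)^2\left\{\varepsilon sn\left(1+K\frac nN\right)+K\frac{n^{r+1}}{N^r}+K\right\}^{-1/2}-\frac K{\sqrt N}.\label{eq:lowerB}
\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:poly}]
Take $m$ large, $d=\lfloor(1-q_0)m\rfloor-1$, and a prime $p>rm2^m+1$.

\emph{Part (a).} Suppose that column $v$ agrees with every row in a set $W$ of size $d+1$. Since $C_v$ is monic of degree $d$, Lagrange interpolation on $W$ shows that $v$ is a root of
\[
H_W(Y)=\sum_{u\in W}\frac{R_u(Y)}{\prod_{u'\in W\setminus\{u\}}(u-u')}-1.
\]
This polynomial has degree at most $r$ and satisfies $H_W(0)=-1$, so it has at most $r$ roots. There are at most $2^m$ sets $W$. Hence all but a fraction $r2^m/(p-1)\le1/m$ of the columns agree with at most $d$ rows, and
\[
q\ge(1-1/m)(1-d/m)\ge1-(d+1)/m\ge q_0.
\]
The configuration with $R_u=0$ and $C_v(X)=X^d$ has $q=1$.

\emph{A family of random configurations.} Let $t$ be an integer with $m-d+r\le t\le m$. Choose a uniform set $Z$ of $m-t$ rows and a uniform monic polynomial $f_0$ of degree $d-|Z|\ge r$. Choose also uniform polynomials $g_1,\dots,g_r$ of degree less than $d$. All choices are independent. Put
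\[
f(X)=f_0(X)\prod_{u\in Z}(X-u),\qquad C_v=f+\sum_{l=1}^rv^lg_l,\qquad R_u(Y)=\sum_{l=1}^rg_l(u)Y^l.
\]
This is a configuration, and $C_v(u)-R_u(v)=f(u)$. Denote its distribution by $\Prob_t$.

Fix a set $U$ of at most $r$ rows and a set $V$ of at most $r$ columns. Let $w$ be a value of their polynomials in which some pair disagrees. We claim that
\begin{equation}
\label{eq:claim}
\Prob_t(w)=Q_w(t)\quad\text{for a real polynomial }Q_w\text{ with }\deg Q_w\le r\text{ and }Q_w(0)=0.
\end{equation}
We may assume that $|V|=r$, by adding columns and summing over their values. The matrix $(v^l)_{v\in V,\,1\le l\le r}$ is invertible. Therefore the polynomials $C_v$, $v\in V$, are independent and uniform among monic polynomials of degree $d$, and are independent of $f$. Each $R_u$ is determined by $R_u(0)=0$ and the $r$ values $R_u(v)=C_v(u)-f(u)$, $v\in V$. It follows that $\Prob_t(w)$ is either zero for all $t$ or equal to $p^{-dr}\Prob_t(f|_U=\varphi)$, for a vector $\varphi\in\mathbb F_p^U$ determined by $w$. Since some pair disagrees, $\varphi\ne0$.

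The values of $f_0$ at any $r$ distinct points are independent and uniform. Given $Z$, the values of $f$ on $U$ are thus zero on $U\cap Z$, and independent and uniform on $U\setminus Z$. Summing over the possible sets $A=U\setminus Z$ gives
\[
\Prob_t(f|_U=\varphi)=\sum_{A:\ \operatorname{supp}\varphi\subset A\subset U}p^{-|A|}\,\frac{(t)_{|A|}\,(m-t)_{|U|-|A|}}{(m)_{|U|}}.
\]
Every $A$ in this sum is nonempty, so every term is a polynomial in $t$ of degree at most $r$ that vanishes at zero. This proves \eqref{eq:claim}.

\emph{Part (b).} For admissible integers $t_0>\dots>t_r$, let
\[
\lambda_j=\prod_{l\ne j}\frac{t_l}{t_l-t_j},\qquad\Lambda=\sum_{j=0}^r|\lambda_j|.
\]
By Lagrange interpolation, $\sum_j\lambda_jQ(t_j)=Q(0)$ for every real polynomial $Q$ of degree at most $r$. Choose $j$ with probability $|\lambda_j|/\Lambda$, draw the configuration from $\Prob_{t_j}$, and set $\sigma=\operatorname{sign}\lambda_j$. Then $\E\sigma=1/\Lambda$. For $w$ as in \eqref{eq:claim},
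\[
\E[\sigma\mathbf 1\{w\text{ occurs}\}]=\Lambda^{-1}\sum_j\lambda_jQ_w(t_j)=\Lambda^{-1}Q_w(0)=0,
\]
so $\sigma$ is fair given $w$.

It remains to choose the $t_j$. Let $1=x_0>\dots>x_r=-1$ be the points with $T_r(x_j)=(-1)^j$, and let $z_j=(1+\delta x_j)/(1+\delta)\in[q_0,1]$. Since $(m-d+r)/m\to q_0$ as $m\to\infty$, we can choose admissible integers with $t_j/m\to z_j$. Then $\lambda_j$ converges to $\lambda_j^*=\prod_{l\ne j}z_l/(z_l-z_j)$, which has sign $(-1)^{r-j}$. Interpolating $Q(z)=T_r(\{(1+\delta)z-1\}/\delta)$ at the points $z_j$ gives
\[
\sum_j|\lambda_j^*|=(-1)^r\sum_j\lambda_j^*Q(z_j)=(-1)^rQ(0)=T_r(1/\delta).
\]
Hence $1/\Lambda\to b_r(\delta)$, and any sufficiently large $m$ will do.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
Take $m,d,p$ from Lemma \ref{lem:poly}, and let $b=\E\sigma$. Fix an integer $M\ge(m+p-1)/\eta$. For $N\ge M^2$, divide the population into $G=\lfloor N/M\rfloor$ groups of size $M$ or $M+1$. Each group has one unit for each row and one for each column. We call its other units \emph{targets}. The targets form a fraction $\tau\ge1-\eta$ of the population.

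Partition $[-1,1]$ into $p^r$ intervals, one for each possible row polynomial. Partition it also into $p^d$ intervals, one for each possible column polynomial. Through the outcomes of its row and column units, every $\by\in[-1,1]^N$ now defines a configuration in each group.

\emph{The design.} Each draw is, independently with probability $\varepsilon$, a \emph{floor draw}, which selects uniformly from the whole population. Otherwise it follows these rules.
\begin{itemize}
\item Draw 1 selects uniformly among the row units of all groups.
\item If $I_1$ is a row unit, draw 2 selects uniformly among the column units of the same group.
\item If $I_1$ and $I_2$ are a row unit and a column unit of the same group, in that order, and they disagree, draw 3 selects uniformly among the targets of that group.
\item In all other cases, including draws $4,\dots,s$, the previous unit is repeated.
\end{itemize}
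The selection probabilities are the resulting mixtures, so (C1) holds.

\emph{Verification of (C2).} The inclusion probabilities of row and column units do not depend on $\by$, and we take them as nominal values. For a row unit, draw 1 alone contributes at least $1/N$. For a column unit, draw 2 contributes at least $\{\varepsilon+(1-\varepsilon)^2\}/N\ge3/(4N)$.

A target $i$ is included either by a floor draw or, failing that, by draw 3 after a disagreement. All row--column pairs of its group are equally likely to be the first two draws. Thus $\mu_i(\by)=\alpha_i+\alpha_i'q$, where $q$ refers to the group of $i$ and $\alpha_i,\alpha_i'\ge0$ do not depend on $\by$. Taking a population with $q=1$ and considering only the first three draws gives
\[
\alpha_i+\alpha_i'\ge1-\left(1-\frac\varepsilon N\right)^3+\frac{(1-\varepsilon)^3}{GM}\ge\frac{1-(1-\varepsilon)^3}N+\frac{(1-\varepsilon)^3}N=\frac1N.
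\]
Here we used that a group has at most $M$ targets and that $x\mapsto1-(1-x)^3$ is concave on $[0,1]$. Since $q_0\le q\le1$ for every population, (C2) holds with $\bar\mu_i=(\alpha_i+\alpha_i')/(1+\delta)$.

\emph{The priors.} For $\vartheta\in[-1,1]$, generate the groups independently. In group $g$, draw a configuration and a sign $\sigma_g$ as in Lemma \ref{lem:poly} (b), and represent the configuration by midpoints of the intervals. Draw an independent sign $\xi_g$ with mean $\vartheta$, and give every target in the group the outcome $\xi_g\sigma_g$. Then
\begin{equation}
\label{eq:psi}
\psi(\vartheta):=\E_\vartheta\theta=\psi(0)+\tau b\vartheta,\qquad\Var_\vartheta(\theta)\le(M+1)/N.
\end{equation}
For any distribution of $\vartheta$, the triangle inequality gives
\begin{equation}
\label{eq:reduction}
\sup_{\by}\RMSE_{\by}(\hat\theta)\ge\left[\E\{\hat\theta-\psi(\vartheta)\}^2\right]^{1/2}-\sqrt{(M+1)/N}.
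\end{equation}

\emph{The data.} Let $\omega$ consist of all the random choices of the design, made in advance and independently of $\by$. It specifies which draws are floor draws and what they select. It also specifies which row, column or target each rule would select in each group. Then $\omega$ determines which row and column units are observed.

Define the \emph{view} of a group to consist of the polynomials of its observed row and column units. Add the common outcome of its targets to the view if some observed row and observed column disagree, or if a floor draw selects one of its targets. The data are a function of $\omega$ and the views, so we may let the estimator depend on these. Given $\omega$, the views are independent.

Call a draw an \emph{entry} if it is the first draw of a run or a floor draw. A group with at most $r$ entries has at most $r$ observed rows and at most $r$ observed columns. Indeed, each observed row is selected by an entry, and each observed column is selected by an entry or directly after a row entry into the same group. Given $\omega$, we distinguish three kinds of group.
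\begin{enumerate}[label=\arabic*.]
\item The group has at most $r$ entries, and no floor draw selects one of its targets. By Lemma \ref{lem:poly} (b), the distribution of its view does not depend on $\vartheta$.
\item The group has exactly one entry, which is a floor draw that selects a target. Its view is a sign with mean $b\vartheta$. For $|\vartheta|<1$, the Fisher information is at most $b^2/(1-\vartheta^2)$.
\item The group is of neither kind. Its view depends on $\vartheta$ only through $\xi_g$, so the Fisher information is at most $1/(1-\vartheta^2)$.
\end{enumerate}
Let $G_2$ and $G_3$ be the numbers of groups of the last two kinds. For a given group, each of the $sn$ draws is an entry into it independently, with probability at most $(M+1)/N$. Put $x=sn(M+1)/N$. The expected number of groups with more than $r$ entries is at most $Nx^{r+1}$. Any other group of the third kind has a floor draw and at least one further entry. Therefore
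\begin{equation}
\label{eq:counts}
\E G_2\le\varepsilon sn,\qquad\E G_3\le Nx^{r+1}+\varepsilon sn\,x.
\end{equation}

\emph{Proof of \eqref{eq:lowerA}.} Let $\vartheta=\pm1$ with equal probabilities. With probability at least $1-\varepsilon sn-Nx^{r+1}$, there is no floor draw and no group has more than $r$ entries. This event depends only on $\omega$. On it, all groups are of the first kind, so $\vartheta$ is a fair sign given $\omega$ and the views. By \eqref{eq:psi}, the conditional mean squared error for estimating $\psi(\vartheta)$ is then at least $(\tau b)^2$. Since $\tau b\ge(1-\eta)^2b_r(\delta)$, \eqref{eq:reduction} gives \eqref{eq:lowerA}.

\emph{Proof of \eqref{eq:lowerB}.} Give $\vartheta$ a fixed smooth prior on $[-\eta,\eta]$ that vanishes at the endpoints and has finite Fisher information $J$. On this interval, $\omega$ and the views have a finite support that does not depend on $\vartheta$, with probabilities that are polynomials in $\vartheta$. The distribution of $\omega$ is free of $\vartheta$, and the views are conditionally independent. The Fisher information is therefore at most $(b^2\E G_2+\E G_3)/(1-\eta^2)$. The van Trees inequality and \eqref{eq:psi} give
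\[
\E\{\hat\theta-\psi(\vartheta)\}^2\ge\frac{\tau^2(1-\eta^2)}{\E G_2+b^{-2}(\E G_3+J)}.
\]
The numerator is at least $(1-\eta)^4$, and $b$, $M$ and $J$ do not depend on $n$, $N$ or $\varepsilon$. Now \eqref{eq:counts} and \eqref{eq:reduction} give \eqref{eq:lowerB}.
\end{proof}

\begin{proof}[Proof of the limit in Proposition \ref{prop:staircase}]
The condition $n/N^{1-1/r}\to\infty$ and \eqref{eq:upper} give $\limsup\mathcal R\le b_r(\delta)$. The other two conditions give $\varepsilon sn\to0$ and $n^{r+1}/N^r\to0$. By \eqref{eq:lowerA}, $\liminf\mathcal R\ge(1-\eta)^2b_r(\delta)$ for every $\eta\in(0,1)$.
\end{proof}

\begin{proof}[Proof of the limit in Proposition \ref{prop:floor}]
The variance bound gives $\mathcal R\le(\varepsilon sn)^{-1/2}$. The assumptions imply $n/N\to0$, $n^{r+1}/N^r=o(\varepsilon n)$ and $\varepsilon n\to\infty$. By \eqref{eq:lowerB}, $\liminf\sqrt{\varepsilon sn}\,\mathcal R\ge(1-\eta)^2$ for every $\eta\in(0,1)$.
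\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:consistency}]
If $\liminf\log n/\log N\ge1$, then \eqref{eq:upper} gives $\limsup\mathcal R\le b_r(\delta)$ for every $r$, and $b_r(\delta)\to0$ as $r\to\infty$. If $\varepsilon n\to\infty$, then $\mathcal R\le(\varepsilon sn)^{-1/2}\to0$. This proves sufficiency in both parts.

If the condition in either part fails, there is a subsequence along which $\varepsilon n$ is bounded and $n\le N^\beta$ for some $\beta<1$. Choose $r$ with $\beta<r/(r+1)$. Along this subsequence, the right side of \eqref{eq:lowerB} has a positive lower limit.
\end{proof}

\end{document}
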